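# Newton's scheme is the only consistent matrix method free of false convergence on polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider affine invariant methods without memory that are built from $F$, its derivatives and its integral divided differences by linear combinations, products and matrix inverses, and that solve linear systems in one step. We prove that every such method other than Newton's converges, on some real polynomial system and from an open set of initial estimates, to a point that is not a solution. Hence, in this class, a method whose limits are always solutions has order at most two. The systems constructed are special: they depend on the method and are singular at the limit.

## 1 Introduction

Many iterative schemes have been designed to approximate a solution $\xi$ of a nonlinear system $F(x)=0$, $F:\mathbb R^n\to\mathbb R^n$, faster than Newton's method. Newton's method, however, has a global property that the order does not measure. Since $F(x^{(k)})=-F'(x^{(k)})(x^{(k+1)}-x^{(k)})$, the limit of any convergent sequence of iterates is a solution. We say that a method has *false convergence* on $F$ if all initial estimates in a non-empty open set converge to a point where $F\ne0$. A stopping criterion based on $\|x^{(k+1)}-x^{(k)}\|$ then accepts a wrong answer.

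The reliability of a new scheme is usually assessed through the strange fixed points and dynamical planes of its rational operator on simple systems [2]. Moscoso-Martínez, Cordero, Torregrosa and Chicharro [1] study their sixth-order family MCTC($\alpha$) on $(x_1^2-1,x_2^2-1)$, on the premise that the verdict extends to other systems. This raises the question of which high-order methods keep Newton's guarantee on all polynomial systems.

For scalar equations, attracting strange fixed points were studied by Vrscay and Gilbert [3]. They can be avoided at any order: Buff and Henriksen [4] proved that all strange fixed points of König's methods on polynomials are repelling. McMullen's theorem [5] and the results on simultaneous methods in [6, 7] concern failure to converge to a root, which also affects Newton's scheme. False limits caused by step-length rules are studied in [8], and the analogous question for Runge–Kutta methods in [9]. I know of no earlier classification for systems.

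In this manuscript, we answer the question for the class of matrix methods defined in Section 2: only Newton's scheme is free of false convergence. The proof occupies Section 3. The idea of prescribing a self-similar orbit and then interpolating a function along it appears in counterexamples for the BFGS method [10, 11]. Here it has to work for an arbitrary formula and for an open set of orbits. Two explicit examples are given in Section 4.

## 2 Matrix methods and the order barrier

Let $J=F'(x)$, and let $[x,y;F]=\int_0^1F'(x+\omega(y-x))\,d\omega$ be the integral divided difference [12]. Vector and matrix *expressions* are obtained from the vector $0$ and the matrix $I$ by finitely many operations of two kinds:

- real linear combinations, matrix products, matrix–vector products and matrix inverses;
- for vector expressions $v,v',v_1,\dots,v_{\ell-1}$ and $\ell\ge1$, the evaluations
$$J^{-1}F(x+v),\qquad J^{-1}F^{(\ell)}(x+v)(v_1,\dots,v_{\ell-1},\cdot),\qquad J^{-1}[x+v,x+v';F].\tag{1}$$

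A *matrix method* is an iteration $x^{(k+1)}=R_F(x^{(k)})$, where $R_F(x)=x+s$ and the step $s$ is a fixed vector expression, used in every dimension. Its *nodes* are $x$ and the points $x+v$, $x+v'$ used in (1). The point $x$ is *regular* if $J$ and all the inverted matrices are nonsingular. The method is *consistent* if, for $F(x)=x$, every point is regular and $R_F=0$.

By convention, no node equals $R_F(x)$ for all polynomial systems. Otherwise the formula can be cut at that node without changing the iteration.

Consistent matrix methods include the schemes of Traub, Chebyshev, Halley, Ostrowski and Jarratt, their variants with frozen derivatives or rational matrix weights, and MCTC($\alpha$) with the integral divided difference. Three properties follow by induction on the expressions.

- **(P1)** If $G(x)=BF(Ax+b)$ with $A,B$ nonsingular, then $AR_G(x)+b=R_F(Ax+b)$. Vector expressions transform by $A$, and matrix expressions by similarity.
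- **(P2)** On a product of systems in separate variables, the method acts on each factor separately.
- **(P3)** On systems of given dimension and bounded degree, the expressions at $x=0$ are rational functions of the coefficients. For a consistent method they are defined at nonsingular affine systems, and hence generically.

**Theorem 1 (characterization of Newton's scheme).** *For a consistent matrix method, exactly one of the following statements holds.*

1. *$R_F(x)=x-[F'(x)]^{-1}F(x)$ at every regular point of every real polynomial system.*
2. *There are $n$, a polynomial system $F:\mathbb R^n\to\mathbb R^n$ with a simple root, and a non-empty open set of initial estimates whose iterates are all regular and converge to $0$, although $F(0)\neq0$.*

From Theorem 1, it follows that **every consistent matrix method of order greater than two has false convergence on some polynomial system.**

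Systems in separate variables cannot reveal this barrier. Indeed, König's scalar method of any order has the form $x-Hf/f'$, where $H$ is rational in the quantities $f^{(\ell)}f^{\ell-1}/f'^{\,\ell}$, $\ell\ge2$, and $H(0)=1$. Replacing these quantities by the matrices $J^{-1}F^{(\ell)}(x)(w,\dots,w,\cdot)$, with $w=J^{-1}F(x)$, gives a consistent matrix method. By (P2) and [4], it has no false convergence on any polynomial system $(f_1(x_1),\dots,f_n(x_n))$.

## 3 Real dynamics of false convergence

The two statements of Theorem 1 exclude each other, as noted in Section 1. We therefore fix a consistent method that is not Newton's. We number its nodes by $j=0,\dots,m$, and denote by $r\ge1$ the highest order of derivative used. For $F(x)=x$, node $j$ equals $\theta_jx$ for a constant $\theta_j$.

The system will have two blocks of unknowns that exchange roles at each iteration. One block carries a residual of size one while moving by only $O(t)$. The other is returned to zero by linear equations. The parameter $t$ appears constant to the method during each iteration, but decreases from one iteration to the next.

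### 3.1 Two auxiliary systems

**Proposition 1 (a residual that the step ignores).** *There is a polynomial system $P:\mathbb R^N\to\mathbb R^N$, regular at $0$, such that*
$$P(0)=e_1,\qquad R_P(0)=e_1,\qquad P_1(\tau e_1)=1\quad\text{for all }\tau,$$
*and the first coordinate $\pi_j$ of each node at $0$ is different from $1$.*

*Proof.* Choose $d\ge2$ such that the method differs from Newton's at $0$ on some system of degree at most $d$. Consider all systems $F$ of degree at most $d$ that are regular at $0$, in all dimensions. Let $\mathcal S$ be the span of the polynomials $\tau\mapsto F_i(\tau s)$, where $s=R_F(0)$ and $F_i$ is any component.

We claim that $1\in\mathcal S$. Otherwise some linear functional vanishes on $\mathcal S$ and takes values $a_k$ on $\tau^k$, with $a_0=1$. For the scalar polynomial $1+c_1x+\dots+c_dx^d$, the step is a rational function of $c$ satisfying
$$1+a_1c_1s+\dots+a_dc_ds^d=0.\tag{2}$$
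Thus $1/s$ is a rational function that is integral over $\mathbb R[c_1,\dots,c_d]$, so it is a polynomial. By (P1), replacing each $c_k$ by $b^kc_k$ multiplies $1/s$ by $b$. Hence $1/s$ is a multiple of $c_1$, and consistency gives $s=-1/c_1$. Now (2) forces $a_1=1$ and $a_k=0$ for $k\ge2$. Applying the functional to the generators of $\mathcal S$ gives $F(0)+F'(0)s=0$ for all the systems considered, contrary to the choice of $d$.

So $1$ is a combination of finitely many generators. By (P2), the product $P$ of the corresponding systems has a step $s$ and a linear form $\beta$ with $\beta(P(\tau s))\equiv1$.

For each node, append a factor on which that node differs from the output, and extend $\beta$ by zero. Then $s$ differs from every node, including $0$. Choose a linear form equal to $1$ at $s$ and different from $1$ at the nodes. Take it as first coordinate, with $s=e_1$. In the target space, take $\beta$ as first coordinate, with $P(0)=e_1$. ∎

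**Proposition 2 (a planar system).** *There is a real scalar polynomial $f$, regular at $0$, with $f(0)\ne0$ and $R_f(0)=1$, such that:*

1. *its nodes $\tau_j$ at $0$ satisfy $\tau_j\ne0$ whenever $\theta_j=0$;*
2. *for some $c>0$, all small $\varepsilon\neq0$ and $|\tau|\le|\varepsilon|^c$, the point $(\tau,0)$ is regular for*
$$T_\varepsilon(\tau,\rho)=\Big(f(\tau),\ \frac{\rho f(\tau)}{1-\varepsilon\tau}\Big),$$
*and all matrix expressions there are $O(|\varepsilon|^{-c})$.*

*Proof.* Take $f=(1-\varepsilon_0\tau)g(\tau)$, where $g$ ranges over the polynomials of degree at most a fixed positive integer. Then $T_{\varepsilon_0}=(f,\rho g)$ is polynomial. For $(\varepsilon_0,g)=(1,1)$ it is affine, with step $(1,0)$ and $\tau_j=1-\theta_j$. Hence, for generic real $(\varepsilon_0,g)$, the origin is regular for $T_{\varepsilon_0}$, both $f(0)$ and the step are non-zero, and statement 1 holds.

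Moreover, generically no node is a root of $f$, since a general polynomial of degree at least two has no root that is rational in its coefficients. Fix such a pair and rescale $\tau$ so that the step is $1$.

Now keep $f$ fixed and vary $\varepsilon$. On the line $\rho=0$, all vector expressions are those of $f$, with second coordinate zero. All matrix expressions are diagonal, and their first entries are those of $f$. The second entries of the matrices (1) come from derivatives at the nodes, and from means between nodes, of $f(\tau)/(1-\varepsilon\tau)$.

At the initial point $\tau=0$, these entries are holomorphic in $\varepsilon$ on the domain formed by a small disc about $0$ and the non-real numbers. As $\varepsilon\to\varepsilon_0$ vertically, they tend to their values for $T_{\varepsilon_0}$. For the derivatives, this holds because $1/\varepsilon_0$ is not a node. For the means it follows by dominated convergence, since $|1-\varepsilon_0\tau|\le|1-\varepsilon\tau|$ for real $\tau$.

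By induction, every second entry is meromorphic on that domain and tends to its value for $T_{\varepsilon_0}$. In particular, no inverted entry vanishes identically. Near $(\tau,\varepsilon)=(0,0)$, each entry is therefore a quotient of analytic functions whose denominator has the form $\varepsilon^k(b+O(\varepsilon))+O(\tau)$, with $b\ne0$. This gives statement 2 for large $c$. ∎

### 3.2 Rational operator of a model system

Let $n=2N+3$, and write the unknowns as $X=(x_0,y,z)$, with $y=(y_0,\dots,y_N)$ and $z=(z_0,\dots,z_N)$. Let $\iota$ exchange $y$ and $z$. We split $X$ into
$$u=(x_0,y_0,y_1,z_0,z_1),\qquad \eta=(y_2,\dots,y_N,z_2,\dots,z_N).$$
For $\lambda\in(0,1)$, put $\mu=1-\lambda$ and $\varphi(t)=t/(1+t)$. We use coordinates $(t,\sigma)\in\mathbb R\times\mathbb R^4$, $t\neq0$, defined by
$$u=U(t,\sigma)=\big(t(1-\mu\sigma_1),\ \varphi(t)\sigma_1,\ \varphi(t)\sigma_2,\ \varphi(t/\lambda)\sigma_3,\ \varphi(t/\lambda)\sigma_4\big).$$
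A direct calculation gives
$$t=\frac{x_0+\mu y_0}{1-\mu y_0}.\tag{3}$$
Thus the level sets of $t$ lie in hyperplanes, on which $(\sigma,\eta)$ are affine coordinates. Also $U=tU_0(\sigma)+O(t^2)$, where
$$U_0(\sigma)=(1-\mu\sigma_1,\ \sigma_1,\ \sigma_2,\ \sigma_3/\lambda,\ \sigma_4/\lambda)$$
parametrizes the hyperplane $x_0+\mu y_0=1$.

Put $\sigma^j=(\tau_j,\pi_j,\theta_j,\theta_j)$. We fix $\lambda$ so that
$$U_0(\sigma^j)\ \text{ and }\ \iota U_0(\sigma^i)\ \text{ are not proportional, for all } i,j.\tag{4}$$
To see that this is possible, suppose that a pair is proportional for infinitely many $\lambda$. Comparing coordinates gives $\tau_j=\pi_j\ne1$, $\tau_i=\pi_i\ne1$ and the polynomial identity
$$(1-\mu\tau_j)\theta_i=\lambda(1-\mu\tau_i)\tau_j.$$
Setting $\lambda=0$ gives $\theta_i=0$, and then $\lambda=1$ gives $\tau_j=0$. By symmetry $\theta_j=0$, which contradicts Proposition 2.

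For an integer $a\ge2$, to be fixed in Section 3.3, let $Y=(\sigma_2,t^ay_2,\dots,t^ay_N)$. The model is the rational system
$$G(X)=\big(t^af(\sigma_1),\ t^{a+1}f(\sigma_1),\ P_1(Y),\ t^aP_2(Y),\dots,t^aP_N(Y),\ t^az\big).$$
By Proposition 1, every monomial of $P_1-1$ contains one of $Y_2,\dots,Y_N$. Consequently, with $d=\deg P$,
$$G=e_3+\sum_{|\gamma|\le d}g_\gamma(t,\sigma)\,\eta^\gamma,\tag{5}$$
where each $t^{-a}g_\gamma$ is polynomial in $\sigma$, with coefficients analytic at $t=0$.

Let $\hat e=(1,1,0,\dots,0)\in\mathbb R^{N+1}$. For a large integer $M$ and a small $t_0>0$, consider the non-empty open set
$$\mathcal A=\big\{X:\ 0<t<t_0,\ \ \|y\|<t^M,\ \ \|z-\varphi(t/\lambda)\hat e\|<t^{M-a-2}\big\}.$$
Estimates below are uniform on $\mathcal A$. The letter $C$ denotes exponents that may increase from line to line but **do not depend on $M$**. Implied constants may depend on $M$, and $t_0$ is chosen last.

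**Proposition 3 (rational operator $R_G$).** *For large $M$ and small $t_0$, every $X\in\mathcal A$ is regular for $G$. The matrix $[G'(X)]^{-1}$ and all expressions are $O(t^{-C})$. Node $j$ has the same $t$ as $X$, with $\sigma=\sigma^j+O(t^{M-a-3})$ and $\eta=O(t^{-a})$. Moreover,*
$$R_G(X)=\big(\lambda t+O(t^M),\ \ \varphi(t)\hat e+O(t^{M-a-1}),\ \ 0\big).\tag{6}$$

*Proof.* Let $t_*$ be the value of $t$ at $X$, and put $\varepsilon=\mu\varphi(t_*)$. As affine coordinates, take $(\sigma_1,Y,z)$, computed with $t_*$ in place of $t$, together with
$$\rho=x_0+\mu y_0-t_*(1-\mu y_0)=(t-t_*)(1-\mu y_0).$$
Replace $G_2$ by $G_2-t_*G_1$, and divide every equation except the third by $t_*^a$. These changes and their inverses have norm $O(t_*^{-C})$.

On the hyperplane $\rho=0$, the new second equation vanishes and has $\rho$-derivative $f(\sigma_1)/(1-\varepsilon\sigma_1)$. The other equations restrict to the product $(f(\sigma_1),P(Y),z)$.

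By induction, all vector expressions are tangent to this hyperplane and equal those of the product. All matrix expressions are block triangular. One diagonal block is the corresponding matrix of the product, and the other is the second diagonal entry for $T_\varepsilon$ at $(\sigma_1,0)$.

At $X$ we have $(\sigma_1,Y)=O(t^{M-1})$, so Propositions 1 and 2 give regularity and bound the diagonal blocks. The matrices (1) have off-diagonal blocks $O(t^{-C})$, so all expressions have such a bound.

Finally, up to errors $O(t^{M-1})$, the coordinates $(\sigma_1,Y)$ of the nodes are those obtained from the origin, and those of the output are $(1,e_1)$. The block $z$ has nodes $\theta_jz$ and output $0$. Returning to the original coordinates gives the result. ∎

### 3.3 A polynomial system with almost the same data

Put $K=r+d+2$. A polynomial $\psi(\sigma)$ is called *invisible* if
$$\int_0^1\omega^l\,(\partial^\nu\psi)\big(\sigma^i+\omega(\sigma^j-\sigma^i)\big)\,d\omega=0\qquad\text{for all } i,j\ \text{ and }\ l,|\nu|\le K.\tag{7}$$
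The cases $i=j$ say that $\psi$ and its derivatives up to order $K$ vanish at each $\sigma^j$.

**Proposition 4 (interpolation).** *There is $a_0$ with the following property. Let $a\ge a_0$ and $L$ be integers, and let $t^{-a}g(t,\sigma)$ be polynomial in $\sigma$, with coefficients analytic at $t=0$. Then there is a polynomial $h(u)$, with no terms of degree less than $a$, such that the coefficients of $t^0,\dots,t^{L-1}$ in*
$$\frac{h(U(t,\sigma))-g(t,\sigma)}{1-\mu\varphi(t)\sigma_1}\qquad\text{and}\qquad\frac{h(\iota U(t,\sigma))}{1-\mu\varphi(t)\sigma_1}\tag{8}$$
*are invisible.*

*Proof.* We first show that there is $a_0$ such that, for every $k\ge a_0$ and all polynomials $\psi_1,\psi_2$, some homogeneous polynomial $h_k$ of degree $k$ makes both $h_k\circ U_0-\psi_1$ and $h_k\circ\iota U_0-\psi_2$ invisible.

The conditions (7) are finite in number. Modulo invisible polynomials, we may therefore assume that the degrees of $\psi_1,\psi_2$ are below a fixed bound. For $k$ above that bound, they are the restrictions of forms $H_1,H_2$ of degree $k$ to the hyperplanes parametrized by $U_0$ and $\iota U_0$.

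Let $\mathcal D=\prod_b\partial_b^{K+1}$, where $b$ ranges over the non-zero vectors $U_0(\sigma^j)-U_0(\sigma^i)$ and their images under $\iota$. Let $q$ be the order of $\mathcal D$. A directional derivative maps the forms of each degree onto those of the preceding degree. Hence $H_1=\mathcal D\Theta_1$ and $H_2=\mathcal D\Theta_2$, for forms $\Theta_1,\Theta_2$ of degree $k+q$.

By (4), the points $U_0(\sigma^j)$ and the points $\iota U_0(\sigma^j)$ form disjoint sets in projective space. For $k$ above a fixed bound, Hermite interpolation in an affine chart gives a form $\Theta$ of degree $k+q$ whose derivatives up to order $q+K$ agree with those of $\Theta_1$ on the first set and with those of $\Theta_2$ on the second.

Take $h_k=\mathcal D\Theta$. On a non-degenerate segment, the integrand in (7) for $h_k\circ U_0-\psi_1$ is $\omega^l$ times the $(K+1)$-st $\omega$-derivative of a derivative of $\Theta-\Theta_1$. Integrating by parts $K+1$ times leaves only boundary terms, and these vanish. On a degenerate segment the integrand is already zero. The same argument applies to $\psi_2$.

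Now start with $h=0$. The coefficients in (8) are polynomials in $\sigma$, and those below $t^a$ vanish. Adding $h_k$ to $h$ leaves the coefficients below $t^k$ unchanged, and adds $h_k\circ U_0$ and $h_k\circ\iota U_0$ to those of $t^k$. So they can be made invisible successively for $k=a,\dots,L-1$. ∎

Fix $a=\max(a_0,2)$, which does not depend on $M$. Apply Proposition 4, with $L=2M$, to each component of each $g_\gamma$ in (5). This gives vectors of polynomials $h_\gamma$. Define
$$H(X)=\sum_{|\gamma|\le d}h_\gamma(u)\eta^\gamma,\qquad F(X)=e_3+H(X)+H(\iota X)+x_0^{2M}B(X),\tag{9}$$
where $B$ is any affine map. Then $F(0)=e_3$, and $F\circ\iota$ has the same form as $F$, with $B\circ\iota$ in place of $B$.

**Proposition 5 (comparison of the operators).** *For large $M$, every system (9) is regular on $\mathcal A$ when $t_0$ is small enough, and*
$$R_F(X)=R_G(X)+O(t^{2M-C}).\tag{10}$$

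*Proof.* We first compare the data at the nodes of $G$. We claim that the derivatives of $F-G$ of orders $0,\dots,r$ at these nodes, and its divided differences between them, are $O(t^{2M-C})$.

The term $x_0^{2M}B$ satisfies this bound, because $x_0=O(t)$ and $\eta=O(t^{-a})$ on all the segments. By Proposition 4, each component of the remaining difference is a sum of terms
$$(1-\mu y_0)\,E(t,\sigma)\,\eta^\gamma,\qquad|\gamma|\le d,\tag{11}$$
where $E$ is analytic and its coefficients below $t^{2M}$ are invisible.

Let $\sigma(\omega)$ parametrize the segment between nodes $i$ and $j$, allowing $i=j$. Along it, $t$ is constant. Its ends differ from $\sigma^i,\sigma^j$ by $O(t^{M-a-3})$. For $k\le r$ and $l,|\nu|\le K-1$, we have
$$\int_0^1\omega^l\,(\partial_t^k\partial_\sigma^\nu E)(t,\sigma(\omega))\,d\omega=O(t^{2(M-a-3)})+O(t^{2M-r}).\tag{12}$$
Indeed, expand the contribution of each invisible coefficient in the displacements of the ends. The constant and linear terms vanish by (7).

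Derivatives of $(t,\sigma)$ with respect to $u$, up to order $r$, are $O(t^{-C})$. So (12), with $i=j$, proves the claim at the nodes.

For divided differences, first differentiate (11) in a coordinate direction of $(\sigma,\eta)$. These directions are constant along the segment. The result is a combination of integrands in (12), with $l\le d+1$ and coefficients $O(t^{-C})$.

The remaining direction is that of $x_0$, with $y,z$ fixed. By (3),
$$\partial_{x_0}=\frac1{1-\mu y_0}\Big(\partial_t+\sum_{i=1}^4 b_i(t)\sigma_i\partial_{\sigma_i}\Big),\qquad b_i(t)=O(t^{-1}).$$
The denominator cancels the first factor of (11), so (12) applies again. This proves the claim.

We now show, by induction, that every expression is defined for $F$ and differs from its value for $G$ by $O(t^{2M-C})$. Sums and products preserve this estimate, by the bounds in Proposition 3. So do inverses, including $J^{-1}$, by a Neumann series when $M$ is large.

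For an evaluation (1), we must also account for the displacement of the nodes, which is $O(t^{2M-C})$ by induction. The polynomial $F$ has degree at most $d$ in $\eta$, so its derivatives up to order $r+1$ are $O(t^{-ad})$ near the segments. The displacement therefore contributes $O(t^{2M-C})$.

The formula has finitely many operations, so the final exponent $C$ is independent of $M$. ∎

### 3.4 The basin of the false limit

*Proof of Theorem 1.* Take $M$ large enough for Propositions 3 and 5, and larger than both $a+3$ and the exponent $C$ in (10). Choose $B$ in (9) so that $F=0$ and $F'=I$ at some point with $x_0=1$. Then $F$ has a simple root.

Let $\widetilde F$ be either $F$ or $F\circ\iota$. For $X\in\mathcal A$, put $X^+=\iota R_{\widetilde F}(X)$. By (3), (6) and (10),
$$t^+=\lambda t+O(t^M),\qquad y^+=O(t^{2M-C}),\qquad z^+=\varphi(t^+/\lambda)\hat e+O(t^{M-a-1}).$$
Hence, for small $t_0$,
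$$X^+\in\mathcal A,\qquad 0<t^+\le\tfrac12(1+\lambda)t.$$

By (P1), $R_F(\iota X)=\iota R_{F\circ\iota}(X)$. Thus every point of $\mathcal A\cup\iota\mathcal A$ is regular for $F$, and
$$R_F(\mathcal A)\subset\iota\mathcal A,\qquad R_F(\iota\mathcal A)\subset\mathcal A.$$
The parameter $t$ decreases geometrically along each orbit, and $\|X\|=O(t)$ on $\mathcal A$. Therefore every orbit starting in $\mathcal A$ converges to $0$, whereas $F(0)=e_3\neq0$. ∎

For the usual methods, **nine unknowns suffice**. More precisely, suppose that the method differs from Newton's on scalar quadratics, and that no node equals the output for all scalar polynomials.

The argument of Proposition 1 then applies with $\mathcal S$ generated by scalar quadratics alone. Since $\dim\mathcal S\le3$, it gives $P$ with $N\le3$ and non-zero step, although possibly $\pi_j=1$. In Proposition 2, a generic $g$ of large degree gives $\tau_j\ne1$ for all $j$, and this is enough for (4). So $n=2N+3\le9$.

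## 4 Examples

In this section, we illustrate the barrier with two particular methods, in exact arithmetic.

**Halley's method.** Its step solves $\big(J-\tfrac12F''(x)(w,\cdot)\big)s=-F(x)$, with $w=J^{-1}F(x)$. It has no false convergence on scalar polynomials [4]. Consider
$$F(x_1,x_2)=\big(x_1^2,\ \ 1+7(x_2-35x_1^2)^3+288x_1^4x_2\big).$$
The first equation gives $s_1=-2x_1/3$. Put $\zeta=x_2/x_1^2$ and $q(\zeta)=21(\zeta-35)^2+288$, so that $p=\partial_2F_2=x_1^4q(\zeta)$. For $\zeta$ near $39$ and small $x_1\neq0$, both matrices are nonsingular, and the second equation reads
$$(\partial_1p)s_1+(\partial_2p)s_2=2p+O(x_1^{10}).$$
Hence $\zeta^+=-3\zeta+42q/q'+O(x_1^6)$. In terms of $\delta=\zeta-39$,
$$x_1^+=\frac{x_1}3,\qquad \delta^+=\frac{18\delta^2}{4+\delta}+O(x_1^6).$$
All estimates with $|\delta|<1/10$ and small $x_1\ne0$ therefore converge to the origin, where $F=(0,1)$.

For this method, a false limit must have a singular Jacobian. Otherwise $w$ stays bounded, and $s\to0$ forces $F\to0$. So Theorem 1 cannot, in general, be strengthened to give a nonsingular limit.

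**The family MCTC($\alpha$).** Here an elementary interpolation gives more, for every real $\alpha$. Take a scalar polynomial with $f(0)=1$, $f'(0)=-1$, $f''(0)=0$ and $f(1)=\theta$, where $\theta\ne0$ is small. Starting at $0$, the three steps of [1] give
$$y=1,\qquad z=\frac{1-\theta}{1-2\theta},\qquad R_f(0)=z+Wf(z),$$
where $W=\alpha+(1+\alpha)\theta+(1-\alpha)/(1-\theta)\ne0$.

Prescribing $f(z)=-z/W$ makes $0$ a fixed point. Since $dz/dx=2\theta^2/(1-2\theta)^2\ne0$ there, $f'(z)$ can be prescribed so that $R_f'(0)=0$. These six conditions are met in degree at most five.

The origin is then a superattracting strange fixed point for $(f(x_1),f(x_2))$. By the implicit function theorem, false convergence persists for all nearby systems of degree at most five. This includes $\alpha=0$, the member found to be stable in [1].

## 5 Conclusions

Among consistent matrix methods, only Newton's scheme is free of false convergence on all real polynomial systems. No choice of parameters, matrix weights, additional steps or higher derivatives preserves this property beyond order two, although every order is possible on systems in separate variables.

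The theorem does not say that false convergence is typical, and whether it can always be produced on quadratic systems remains open. Methods with memory, derivative-free methods, componentwise divided differences and formulas using norms lie outside the class.

The last restriction is necessary. Suppose that a step $s$ is accepted only when $\|s+w\|\le\|w\|/2$, and Newton's step $-w$ is taken otherwise. Then $\|w\|$ is at most twice the length of the step taken, so every limit is a solution. A superlinear method passes this test near a simple root, and so keeps its order.
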